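\documentclass[10pt]{article}
\usepackage[margin=2.54cm,a4paper]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\proj}[1]{|#1\rangle\langle #1|}
\newcommand{\tr}{\mathrm{Tr}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\id}{\mathbf{1}}
\newcommand{\p}{\mathrm{P}}
\newcommand{\pinfo}{\mathrm{P}_1}
\newcommand{\cW}{\mathcal W}
\newcommand{\cN}{\mathcal N}
\newcommand{\cM}{\mathcal M}
\newcommand{\cF}{\mathcal F}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{\large\bfseries Non-additivity of the private capacity with a single quantum receiver}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The private capacities of independent classical wiretap channels add. For quantum channels they need not, but in the known counterexamples both the legitimate receiver and the adversary are quantum. Here we show that one quantum receiver is enough, even when the sender is classical. If only the legitimate receiver is quantum, two channels with four inputs and a qutrit output can each have capacity exactly zero and yet have positive capacity together. For either choice of the quantum receiver, we also construct pairs of channels whose joint capacity exceeds the sum of their capacities by $(\frac12-o(1))\log d$, where $d$ is the dimension of the smaller quantum output. The excess can never be more than $\log d$. In the example with a quantum adversary, the two individual capacities are positive. Together with a short additivity argument, this settles the additivity question for all pairs of channel types with one quantum party: additivity can fail precisely when the same receiver is quantum in both channels.
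\end{abstract}

\section{Introduction}

Two different phenomena are called non-additivity in quantum Shannon theory. One concerns formulas: an entropic expression evaluated on a single channel use may underestimate the capacity. The other concerns the capacity itself: two independent channels may be worth more together than the sum of what they are worth separately. The first might be cured by a better formula, whereas the second rules out every additive formula.

We ask how much of a wiretap channel \cite{wyner} has to be quantum for the second phenomenon to occur. A wiretap channel $\cW$ connects a sender Alice to a legitimate receiver Bob, who obtains a system $B$, and to an adversary Charlie, who obtains a system $C$. The private capacity $\p(\cW)$ is the largest rate at which Alice can send messages that Bob decodes with vanishing error, while Charlie's state becomes independent of the message in trace distance. It is given by \cite{devetak,cwy}
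\begin{align}\label{eq:capacity}
\p(\cW)=\lim_{n\to\infty}\tfrac1n\pinfo(\cW^{\otimes n})=\sup_n\tfrac1n\pinfo(\cW^{\otimes n})\,,\qquad
\pinfo(\cW):=\max\,\big[I(V:B)-I(V:C)\big]\,.
\end{align}
The maximum in the private information $\pinfo$ runs over ensembles of inputs labelled by a classical variable $V$.

For classical channels $\pinfo$ is additive, and hence so is $\p$ \cite{ck}. For quantum channels $\pinfo$ is not \cite{srs}. Tikku, Berta and Renes \cite{tbr} located this failure by considering hybrid channels, in which just one of the three parties is quantum. They showed that $\pinfo$ remains additive if that party is Alice, and that $\p>\pinfo$ is possible if it is Bob or Charlie. Improved codes for their example with a quantum Charlie were found in \cite{hs}. These results concern the formula, and they leave open whether the capacities of hybrid channels add.

For fully quantum channels, the private capacity was shown to be non-additive by Li, Winter, Zou and Guo \cite{lwzg}, and extensively so by Smith and Smolin \cite{ss}. Zhu and Wang \cite{zw-super} recently proved that it can be \emph{superactivated}, meaning that two channels of zero capacity have positive capacity together. Further examples followed \cite{uhe,hirche}, including one with separable inputs \cite{separable}. In all of these works both receivers are quantum. The superactivation examples start from a channel for which Charlie can prepare the transpose of Bob's state but not the state itself, and no such channel exists when either receiver is classical.

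Our main result is that the capacity is nevertheless non-additive with a single quantum receiver. We label a channel qcc, cqc or ccq according to whether its quantum party is Alice, Bob or Charlie. The behaviour of $\p(\cW_1\otimes\cW_2)$ is then as follows.
\begin{center}
\begin{tabular}{c|ccc}
 & qcc & cqc & ccq\\\hline
qcc & additive \cite{tbr} & additive & additive\\
cqc & & \textbf{non-additive} & additive\\
ccq & & & \textbf{non-additive}
\end{tabular}
\end{center}
The additive entries follow from the argument of \cite{ck,tbr} (Theorem~\ref{thm:additive}). The work lies in the other two. For cqc channels we prove superactivation, and in fact realize any monotone pattern of activation among several zero-capacity channels (Theorem~\ref{thm:super}). For both cqc and ccq channels we obtain a violation of $(\frac12-o(1))\log d$, where $d$ is the dimension of the smaller quantum output (Theorems~\ref{thm:bob} and~\ref{thm:charlie}). This is asymptotically within a factor two of the largest possible violation. In the ccq case, Alice and Bob are entirely classical, and they gain from coding across the two channels only because their adversary is quantum. We do not prove superactivation in that case.

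Section~\ref{sec:setting} introduces the notation. Section~\ref{sec:lifts} develops a one-parameter family of conditions that control the private information at all block lengths. The additive cases are in Section~\ref{sec:alice} and the counterexamples in Sections~\ref{sec:bob} and~\ref{sec:charlie}. Supporting calculations are in the appendices.

\section{Setting}\label{sec:setting}

\subsection{Systems}

All systems are finite-dimensional. The letters $B,C,Q$ denote systems that may be quantum, and $U,V,X,Y,Z$ denote classical ones. We write $[n]=\{1,\dots,n\}$, and for $S\subseteq[n]$ we let $X_S$ be the corresponding part of $X^n=(X_1,\dots,X_n)$. The Hilbert--Schmidt norm is $\|\cdot\|_2$.

\subsection{Entropies}

We use $H$ for the von Neumann entropy, $I$ for the mutual information and $h$ for the binary entropy, with logarithms to base two. A uniform bit observed with correlation $\theta\in[-1,1]$ conveys the information
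\begin{align}
g(\theta):=1-h\Big(\frac{1+\theta}2\Big)=\frac1{\ln 2}\sum_{j\geq1}\frac{\theta^{2j}}{2j(2j-1)}\,.
\end{align}
The series shows that $g$ is an increasing convex function of $\theta^2$. Since $g(1)=1$, it also gives
\begin{align}\label{eq:g}
\theta^2/2\leq g(\theta)\leq\theta^2\,.
\end{align}

\subsection{Wiretap channels}

The capacity \eqref{eq:capacity} depends only on the two marginal channels. As in \cite{tbr}, we write $\cN/\cM$ for the wiretap channel that sends a classical input through $\cN$ to Bob and through $\cM$ to Charlie. From now on, $\cN:x\mapsto\rho_x$ has a quantum output and $\cM$ is a classical channel with transition probabilities $\cM(z|x)$. Thus $\cN/\cM$ is a cqc channel and $\cM/\cN$ is a ccq channel. A qcc channel measures a quantum input and gives a classical outcome to each receiver.

We will use the binary erasure channel $\mathrm{BEC}(q)$ with erasure probability $q$. We will also use the binary pure state channel $\mathrm{BPC}(f)$, whose two outputs are pure states with overlap $f$.

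\section{Properties of the private information}\label{sec:lifts}

For a wiretap channel with classical input $X\sim p$, let $f_\cW(p):=I(X:B)-I(X:C)$. If $p_v$ is the distribution of $X$ given $V=v$, then
\begin{align}\label{eq:f}
I(V:B)-I(V:C)=f_\cW(p)-\E_V f_\cW(p_V)\,.
\end{align}
The channel is called less noisy if $f_\cW$ is concave \cite{vandijk}. In that case, exchanging the receivers gives a channel with $\pinfo=0$. To draw conclusions about capacities we need concavity for all tensor powers, and this section gives a sufficient condition for it.

For $t\in[0,1]$, a positive definite matrix $\rho$ and an arbitrary complex matrix $F$, put
\begin{align}
K^t_\rho(F):=\tr\big[F^\dagger\rho^tF\rho^{1-t}\big]\,.
\end{align}
This is a positive definite quadratic form in $F$. It is concave in $\rho$ by Lieb's theorem \cite{lieb}. It is also monotone in $\rho$, because $\rho^t$ and $\rho^{1-t}$ are operator monotone.

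\begin{definition}\label{def:lift}
Let $\cN:x\mapsto\rho_x$ have positive definite outputs, and let $\cM$ be a classical channel with the same input alphabet. A \emph{$t$-lift} of $\cN$ to $\cM$ is a linear map $J$ from matrices to complex functions of $z$ such that, for all $x$ and $F$,
\begin{align}\label{eq:lift}
\sum_z\cM(z|x)\,J(F)(z)=\tr[\rho_xF]\qquad\text{and}\qquad\sum_z\cM(z|x)\,|J(F)(z)|^2\leq K^t_{\rho_x}(F)\,.
\end{align}
\end{definition}

The idea of certifying zero capacity by unbiased estimators of small variance is due to Zhu and Wang \cite{zw-shadow}, and was developed further by Hirche \cite{hirche}. Their lifts preserve adjoints and are bounded by ordinary second moments, in the presence of any reference system. The channels certified in this way form a class closed under tensor products, so they cannot superactivate each other. Definition~\ref{def:lift} does not require $J$ to preserve adjoints, and it contains a free parameter $t$. We will see that different values of $t$ can be incompatible. The forms $K^t_\rho$ also underlie the quantum $\chi^2$-divergences of \cite{temme}; see \cite{caolu} for tensorization results about these.

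It is convenient to check \eqref{eq:lift} through the variance. Suppose that $J$ satisfies the first condition, that $J(\id)=1$, and that
\begin{align}\label{eq:variance}
\Var_x\,J(F)\leq K^t_{\rho_x}(F)\qquad\text{for all $x$ and $F$}\,,
\end{align}
where $\Var_x$ refers to the distribution $\cM(\cdot|x)$. For $a=\tr[\rho_xF]$ we have $K^t_{\rho_x}(F-a\id)=K^t_{\rho_x}(F)-|a|^2$. Applying \eqref{eq:variance} to $F-a\id$ therefore gives the second condition in \eqref{eq:lift}.

\begin{lemma}[Products]\label{lem:product}
If $J_1$ and $J_2$ are $t$-lifts of $\cN_1$ to $\cM_1$ and of $\cN_2$ to $\cM_2$, with the same $t$, then $J_1\otimes J_2$ is a $t$-lift of $\cN_1\otimes\cN_2$ to $\cM_1\otimes\cM_2$.
\end{lemma}

\begin{proof}
The first condition holds for product matrices and extends by linearity. The second compares two positive semi-definite quadratic forms. For a product input, each of these is the tensor product of the corresponding forms of the factors. The claim follows because $0\leq A_i\leq A_i'$ implies $A_1\otimes A_2\leq A_1'\otimes A_2'$.
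\end{proof}

\begin{lemma}[Concavity]\label{lem:concave}
If $\cN$ has a $t$-lift to $\cM$ for some $t\in[0,1]$, then $f_{\cM/\cN}$ is concave.
\end{lemma}

\begin{proof}
For any real vector $p$, write $\rho_p=\sum_xp(x)\rho_x$ and $\cM_p=\sum_xp(x)\cM(\cdot|x)$. Up to a linear term, $f_{\cM/\cN}(p)$ equals $H(\cM_p)-H(\rho_p)$. Fix a distribution $p$ of full support and a real vector $\delta$ whose entries sum to zero. Let $\lambda_i$ be the eigenvalues of $\rho_p$, and let $\Delta_{ij}$ be the entries of $\rho_\delta$ in its eigenbasis. The second derivative of $f_{\cM/\cN}$ at $p$ in the direction $\delta$ is $(\Phi_\cN-\Phi_\cM)/\ln2$, where
\begin{align}
\Phi_\cM=\sum_z\frac{\cM_\delta(z)^2}{\cM_p(z)}\qquad\text{and}\qquad\Phi_\cN=\sum_{i,j}|\Delta_{ij}|^2\,\frac{\ln\lambda_i-\ln\lambda_j}{\lambda_i-\lambda_j}\,.
\end{align}
Here outputs that never occur are omitted, and the last quotient means $1/\lambda_i$ if $\lambda_i=\lambda_j$. We have
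\begin{align}
\Phi_\cN\leq\sum_{i,j}\frac{|\Delta_{ij}|^2}{\sqrt{\lambda_i\lambda_j}}\leq\sum_{i,j}\frac{|\Delta_{ij}|^2}{\lambda_i^t\lambda_j^{1-t}}=:\Phi_t\,.
\end{align}
The first inequality holds because the logarithmic mean is at least the geometric mean. The second follows by pairing the terms $(i,j)$ and $(j,i)$ and applying the arithmetic--geometric mean inequality.

Now take $F_{ij}=\Delta_{ij}\lambda_i^{-t}\lambda_j^{t-1}$, so that $\tr[\rho_\delta F]=K^t_{\rho_p}(F)=\Phi_t$. By \eqref{eq:lift} and Lieb's theorem, the function $G=J(F)$ satisfies
\begin{align}
\sum_z\cM_\delta(z)G(z)=\Phi_t\qquad\text{and}\qquad\sum_z\cM_p(z)|G(z)|^2\leq\sum_xp(x)K^t_{\rho_x}(F)\leq K^t_{\rho_p}(F)=\Phi_t\,.
\end{align}
The Cauchy--Schwarz inequality gives $\Phi_t^2\leq\Phi_\cM\Phi_t$, and hence $\Phi_\cN\leq\Phi_t\leq\Phi_\cM$. Concavity extends to the boundary of the simplex by continuity.
\end{proof}

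Applying both lemmas to tensor powers, and then \eqref{eq:f} and \eqref{eq:capacity}, we obtain the following.

\begin{corollary}\label{cor:zero}
If there is a single $t\in[0,1]$ such that $\cN_i$ has a $t$-lift to $\cM_i$ for every $i\in[k]$, then $\p\big(\bigotimes_{i}\cN_i/\cM_i\big)=0$.
\end{corollary}

\section{Quantum sender Alice and mixed pairs}\label{sec:alice}

We begin with the additive entries of the table. The proof is that of \cite[Theorem~1]{tbr}, with the observation that only two of the four outputs need to be classical.

\begin{theorem}\label{thm:additive}
Let $\cW_1$ have a classical adversary and let $\cW_2$ have a classical legitimate receiver. The inputs and the other two outputs may be quantum. Then $\p(\cW_1\otimes\cW_2)=\p(\cW_1)+\p(\cW_2)$.
\end{theorem}

\begin{proof}
Call the outputs $B_1,Z_1$ and $Y_2,C_2$. For any input ensemble, the chain rule gives
\begin{align}
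I(V:B_1Y_2)-I(V:Z_1C_2)=\big[I(V:B_1|Y_2)-I(V:Z_1|Y_2)\big]+\big[I(V:Y_2|Z_1)-I(V:C_2|Z_1)\big]\,.
\end{align}
The variable $Y_2$ is the outcome of a measurement on the second input. Conditioning on its value leaves an ensemble of inputs to $\cW_1$, so the first bracket is at most $\pinfo(\cW_1)$. In the same way, the second bracket is at most $\pinfo(\cW_2)$. Product ensembles attain the sum, so $\pinfo$ is additive on this pair. Now apply this to $\cW_1^{\otimes n}$ and $\cW_2^{\otimes n}$.
\end{proof}

Only two pairs of types remain. For these, the size of a violation is limited by the smaller quantum output.

\begin{corollary}\label{cor:limit}
Let $\cW_1$ and $\cW_2$ both be cqc or both be ccq, and let the quantum output of $\cW_2$ have dimension $d$. Then $\p(\cW_1\otimes\cW_2)\leq\p(\cW_1)+\p(\cW_2)+\log d$.
\end{corollary}

\begin{proof}
In the cqc case the outputs are separable, so $H(B_2^n|B_1^nV)\geq0$. Hence $I(V:B_1^nB_2^n)\leq I(V:B_1^n)+n\log d$, while $I(V:Z_1^nZ_2^n)\geq I(V:Z_1^n)$. In the ccq case, let $\cW_2'$ be $\cW_2$ with Charlie's output discarded. Theorem~\ref{thm:additive} gives $\p(\cW_1\otimes\cW_2)\leq\p(\cW_1\otimes\cW_2')=\p(\cW_1)+\p(\cW_2')$. Finally, $\p(\cW_2')\leq\p(\cW_2)+\log d$ by \eqref{eq:capacity}.
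\end{proof}

\section{Quantum legitimate receiver Bob}\label{sec:bob}

\subsection{Superactivation}

If a collection of channels has zero joint capacity, then so does every subcollection. This turns out to be the only constraint on which zero-capacity channels activate each other, even when Alice and Charlie are classical.

\begin{theorem}\label{thm:super}
Let $\cF$ be a family of subsets of $[N]$ that contains all singletons and is closed under taking subsets. There exist cqc channels $\cW_1,\dots,\cW_N$, each with four inputs and a qutrit output for Bob, such that for every non-empty $S\subseteq[N]$,
\begin{align}
\p\Big(\bigotimes_{i\in S}\cW_i\Big)=0\quad\Longleftrightarrow\quad S\in\cF\,.
\end{align}
In particular, there are two such channels with $\p(\cW_1)=\p(\cW_2)=0$ and $\p(\cW_1\otimes\cW_2)>0$.
\end{theorem}

The channels come from a single family. Fix an integer $m\geq2$ and $\eps\in(0,\frac18]$, and put $\kappa=1/(2\sqrt m)$. The inputs are $x\in\{0,1,+,-\}$, and to each we assign three numbers:
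\begin{align}
(a_0,b_0,s_0)=(1-\eps,\eps,0)\,,\qquad(a_1,b_1,s_1)=(\eps,1-\eps,0)\,,\qquad(a_\pm,b_\pm,s_\pm)=(\tfrac12,\tfrac12,\pm1)\,.
\end{align}
Bob receives a qubit that is erased with probability $\frac34$. In the basis $\ket0,\ket1,\ket e$, his channel $\cN$ is
\begin{align}\label{eq:qutrit}
\rho_x=\frac14\begin{pmatrix}a_x&\kappa s_x/2&0\\ \kappa s_x/2&b_x&0\\0&0&3\end{pmatrix}.
\end{align}
Charlie's channel $\cM_T$ depends on a set $T\subseteq[0,1]$ that has at most $m$ elements and is invariant under $t\mapsto1-t$. Its outputs are $0$, $1$, $\bot$ and the pairs $(t,\sigma)\in T\times\{\pm1\}$, with
\begin{align}\label{eq:MT}
\cM_T(0|x)=\frac{a_x}2\,,\qquad\cM_T(1|x)=\frac{b_x}2\,,\qquad\cM_T(t,\sigma|x)=\frac{a_x^tb_x^{1-t}}{2m}\,(1+\sigma s_x)\,.
\end{align}
The remaining probability goes to $\bot$. It is non-negative because $\sum_{t\in T}a_x^tb_x^{1-t}\leq\sum_{t\in T}(ta_x+(1-t)b_x)=|T|/2$. Thus Charlie has one detector for the sign $s_x$ for each $t\in T$. The detectors differ only in how often they fire, with a random result, on the inputs $0$ and $1$.

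\begin{lemma}\label{lem:qutrit}
The channel $\cN$ has a $t$-lift to $\cM_T$ for every $t\in T$.
\end{lemma}

This is verified in Appendix~\ref{app:qutrit}. When several sets $T_i$ have no common element, Alice can add a background signal that jams every combination of Charlie's detectors. A joint measurement by Bob is much less affected by it.

\begin{proof}[Proof of Theorem~\ref{thm:super}]
Let $S_1,\dots,S_r$ be the maximal members of $\cF$, and put $m=2r$. Define
\begin{align}
T_i=\big\{j/m,\;1-j/m\;:\;j\in[r],\ i\in S_j\big\}\qquad\text{and}\qquad\cW_i=\cN/\cM_{T_i}\,.
\end{align}
The sets $T_i$ with $i\in S$ have a common element exactly when $S\in\cF$. In that case the joint capacity is zero, by Lemma~\ref{lem:qutrit} and Corollary~\ref{cor:zero}.

Now let $S\notin\cF$, and relabel so that $S=[k]$ with $k\geq2$. Put $w=4\eps$, and let $V$ be uniform on $\{\pm1\}$. With probability $w$, Alice sends a uniformly random string in $\{+,-\}^k$ whose signs have product $V$. Otherwise she sends the background. For this she picks an ordered pair $i\neq j$ uniformly, sends $0$ on channel $i$ and $1$ on channel $j$, and sends independent uniform signs on the other channels.

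Bob measures the two projectors onto $(\ket{0\cdots0}+y\ket{1\cdots1})/\sqrt2$, for $y=\pm1$, together with their complement. From \eqref{eq:qutrit},
\begin{align}
\Pr(y|v)=8^{-k}\big(b+vy\,w\kappa^k\big)\,,\qquad\text{where}\quad b=w+(1-w)\,4\eps(1-\eps)\leq2w\,.
\end{align}
He thus obtains, with probability $2\cdot8^{-k}b$, a bit that has correlation $w\kappa^k/b$ with $V$. By data processing and \eqref{eq:g},
\begin{align}\label{eq:bobgain}
I(V:B^k)\geq8^{-k}\,\frac{w^2\kappa^{2k}}b\geq\frac w2\,(32m)^{-k}\,.
\end{align}

Next consider Charlie. The probabilities of the outputs $0$, $1$ and $\bot$ are the same for the inputs $+$ and $-$, and any $k-1$ of the signal signs are independent of $V$. Hence the probability of an output string depends on $V$ only if it has the form $((t_1,\sigma_1),\dots,(t_k,\sigma_k))$. With $\Lambda=(1-\eps)/\eps$, we have $a_0^tb_0^{1-t}a_1^{t'}b_1^{1-t'}=\eps(1-\eps)\Lambda^{t-t'}$. By \eqref{eq:MT}, such a string therefore has probability
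\begin{align}
\frac{w}{(4m)^k}\big(D+v\,\sigma_1\cdots\sigma_k\big)\,,\qquad\text{where}\quad D=1+\frac{(1-w)(1-\eps)}{k(k-1)}\sum_{i\neq j}\Lambda^{t_i-t_j}\,.
\end{align}
The numbers $t_i\in T_i$ cannot all be equal. So $t_i-t_j\geq1/m$ for some pair, and $D\geq\Lambda^{1/m}/(3k^2)$. Each tuple $(t_1,\dots,t_k)$ occurs with probability $(2m)^{-k}wD$ and reveals $V$ with correlation $1/D$. There are at most $m^k$ tuples, so \eqref{eq:g} gives
\begin{align}\label{eq:charliegain}
I(V:Z^k)\leq2^{-k}\,3k^2\,w\,\Lambda^{-1/m}\leq4w\,\Lambda^{-1/m}\,.
\end{align}
Choose $\eps$ so small that $\Lambda^{1/m}>8(32m)^N$. Then \eqref{eq:bobgain} exceeds \eqref{eq:charliegain} for every $S\notin\cF$.
\end{proof}

The simplest instance of this calculation has $m=2$, $T_1=\{0,1\}$, $T_2=\{\frac12\}$ and $\eps=10^{-10}$. Bob then performs a partial Bell measurement on two qubits. The certified rate is only about $3\times10^{-14}$, and we have not optimized it. Tensor powers of the two channels still have zero capacity, and their joint capacity is as large as desired. All of Bob's states are real matrices, so transposition plays no role.

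\subsection{A large violation}\label{sec:large}

If one of the two capacities is only required to be bounded, the joint capacity can reach half of the limit in Corollary~\ref{cor:limit}. Put
\begin{align}
\Gamma_d:=\tfrac12\log d-2\log\log d-1\,.
\end{align}

\begin{theorem}\label{thm:bob}
For all sufficiently large $d$ there exist cqc channels $\cW_1$ and $\cW_2$, where Bob's output of $\cW_2$ has dimension $d$, such that
\begin{align}
\p(\cW_1)\leq3\,,\qquad\p(\cW_2)=0\,,\qquad\p(\cW_1\otimes\cW_2)\geq\Gamma_d\,.
\end{align}
\end{theorem}

The construction uses the parameters
\begin{align}
\eta=\frac1{\log d}\,,\quad\mu=\frac8{\sqrt{\eta d}}\,,\quad L=\lceil2\mu d\rceil\,,\quad\ell=d-L\,,\quad\gamma=\frac1{\sqrt d\,(\log d)^2}\,,\quad c=h(\gamma)\,.
\end{align}
We take $d$ large enough that $\eta\leq\frac14$, $\mu\leq1$, $\ell\geq1$ and $2c\leq1$. Since $c=O(1/(\sqrt d\log d))$ and $L=O(\sqrt{d\log d})$, we have $cL=o(1)$. We define four channels with input $x\in\{\pm1\}^d$, which we identify with $\mathbb F_2^d$ when convenient.
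\begin{itemize}
\item $\cN_1=\mathrm{BPC}(1-2\gamma)^{\otimes d}$ outputs $\ket{\varphi_x}=\bigotimes_{u=1}^d\big(\sqrt{1-\gamma}\,\ket0+x_u\sqrt\gamma\,\ket1\big)$.
\item $\cM_1$ outputs $(R,Rx)$, where $R$ is a uniformly random $\ell\times d$ matrix of rank $\ell$ over $\mathbb F_2$. The matrix is drawn afresh for each use.
\item $\cN_2$ outputs $(1-\eta)\proj{\psi_x}+\eta\,\id/d$, where $\ket{\psi_x}=d^{-1/2}\sum_ux_u\ket u$.
\item $\cM_2=\mathrm{BEC}(1-\mu)^{\otimes d}$ reveals each coordinate of $x$ with probability $\mu$.
\end{itemize}
We write $Q_i$ for the output of $\cN_i$ and $Y_i$ for that of $\cM_i$, whoever receives them.

The states $\psi_x$ are quantum fingerprints \cite{bcww}, and the states $\varphi_x$ are a qubit analogue of coherent-state fingerprints \cite{al}. Each classical channel is nearly as informative as its quantum partner, or more so, but the reasons differ. For the second pair the reason is a lift. For the first, it is that $Y_1$ misses only $L$ bits of $x$, each worth at most $2c$ to the holder of $Q_1$. The following three lemmas are proved in Appendices~\ref{app:sampling}--\ref{app:shared}.

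\begin{lemma}\label{lem:sampling}
The channel $\cN_2$ has a $\frac12$-lift to $\cM_2$.
\end{lemma}

\begin{lemma}\label{lem:hash}
The following bounds hold for arbitrarily correlated inputs.
\begin{enumerate}
\item[(a)] If a string $X$ of $k$ bits is sent through $\mathrm{BPC}(1-2\gamma)^{\otimes k}$, the output $Q$ satisfies
\[kc-2c\,\big(k-H(X)\big)\leq H(Q)\leq\min\{kc,H(X)\}\,.\]
\item[(b)] If $X^n$ is sent through $\cM_1^{\otimes n}$, then $\frac\ell dH(X^n)\leq I(X^n:Y_1^n)\leq\min\{n\ell,H(X^n)\}$.
\item[(c)] In the setting of (b), there is a set $S\subseteq[n]$, which is a function of $X^n$, such that $U=(S,X_S)$ and $\bar n=n-\E|S|$ satisfy
\[I(X^n:Y_1^n)\geq H(U)+\bar n\ell-2n\,.\]
\end{enumerate}
\end{lemma}

The comparison reverses when both pairs are fed the same input. The quantum outputs are then strongly correlated, while the classical outputs are almost independent.

\begin{lemma}\label{lem:shared}
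If one uniformly random $x$ is sent through all four channels, then
\begin{align}
I_Q:=I(Q_1:Q_2)\geq\Gamma_d+\tfrac12-o(1)\qquad\text{and}\qquad I_Y:=I(Y_1:Y_2)=o(1)\,.
\end{align}
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:bob}]
Take $\cW_i=\cN_i/\cM_i$. Then $\p(\cW_2)=0$ by Lemma~\ref{lem:sampling} and Corollary~\ref{cor:zero}.

To bound $\p(\cW_1)$, fix any joint distribution of $V$ and $X^n$. Take $U$ and $\bar n$ from Lemma~\ref{lem:hash}(c), and put $A=\bar n\ell-H(X^n|UV)$. Given $U$, only the inputs outside $S$ are random. Therefore
\begin{align}
I(X^n:Y_1^n|V)\leq H(U|V)+I(X^n:Y_1^n|UV)\leq H(U|V)+\min\{\bar n\ell,H(X^n|UV)\}\,.
\end{align}
Subtracting this from the bound in Lemma~\ref{lem:hash}(c) gives
\begin{align}
I(V:Y_1^n)\geq I(V:U)+\max\{0,A\}-2n\,.
\end{align}
Next apply Lemma~\ref{lem:hash}(a) to the inputs outside $S$, for each value of $U$ and then of $UV$. This gives $H(Q_1^n|U)\leq\bar ndc$ and $H(Q_1^n|UV)\geq\bar ndc-2c(A+\bar nL)$. Hence
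\begin{align}
I(V:Q_1^n)\leq I(V:U)+I(V:Q_1^n|U)\leq I(V:U)+2cA+2cLn\,.
\end{align}
Since $0\leq2c\leq1$, we have $2cA\leq\max\{0,A\}$. It follows that $\p(\cW_1)\leq2+2cL$, which is at most $3$ for large $d$.

For the joint channel, let $X$ and $V$ be independent and uniform on $\{\pm1\}^d$. Alice sends $X$ through $\cW_1$ and the coordinatewise product $XV$ through $\cW_2$. These two inputs are independent. Given $V$, the outputs are those of Lemma~\ref{lem:shared}, up to a diagonal unitary on $Q_2$ and a relabelling of $Y_2$. Thus
\begin{align}
I(V:Q_1Q_2)-I(V:Y_1Y_2)=I_Q-I_Y\,,
\end{align}
which is at least $\Gamma_d$ for large $d$.
\end{proof}

\section{Quantum adversarial receiver Charlie}\label{sec:charlie}

It remains to treat channels in which Alice and Bob are classical.

\begin{theorem}\label{thm:charlie}
For all sufficiently large $d$ there exist ccq channels $\cW_1$ and $\cW_2$, where Charlie's output of $\cW_2$ has dimension $d$, such that
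\begin{align}
\p(\cW_1\otimes\cW_2)\geq\p(\cW_1)+\p(\cW_2)+\Gamma_d\,.
\end{align}
\end{theorem}

We use the channels of Section~\ref{sec:large} with the receivers exchanged. When Alice sends the same string through both, Bob's two observations contain almost no redundancy. Charlie's two states are correlated, and so he learns less than he would from independent strings. To turn this into a statement about capacities, we must show that neither channel allows a comparable saving across its own copies.

\begin{proof}
Take $\cW_i=\cM_i/\cN_i$. We start with $\cW_1$. Charlie's states are pure, so for any joint distribution of $V$ and $X^n$,
\begin{align}
I(V:Y_1^n)-I(V:Q_1^n)=\big[I(X^n:Y_1^n)-H(Q_1^n)\big]+\big[H(Q_1^n|V)-I(X^n:Y_1^n|V)\big]\,.
\end{align}
Parts (b) and (a) of Lemma~\ref{lem:hash} give, respectively,
\begin{align}
I(X^n:Y_1^n)\leq2c\,H(X^n)+(1-2c)\,n\ell\qquad\text{and}\qquad H(Q_1^n)\geq ndc-2c\big(nd-H(X^n)\big)\,.
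\end{align}
The entropy $H(X^n)$ cancels, so the first bracket is at most $n(\ell-dc+2cL)$. The same lemma, applied for each value of $V$, gives
\begin{align}
I(X^n:Y_1^n|V)\geq\tfrac\ell dH(X^n|V)\geq\tfrac\ell dH(Q_1^n|V)\qquad\text{and}\qquad H(Q_1^n|V)\leq ndc\,.
\end{align}
So the second bracket is at most $ncL$. Altogether,
\begin{align}\label{eq:P1}
\p(\cW_1)\leq\ell-dc+3cL\,.
\end{align}

For $\cW_2$, Lemmas~\ref{lem:product}, \ref{lem:concave} and~\ref{lem:sampling} show that $f_{\cW_2^{\otimes n}}$ is concave for every $n$. As in \cite{watanabe}, this yields a single-letter capacity. Indeed, $f_{\cW_2^{\otimes n}}$ vanishes on point masses, so by concavity it is non-negative. By \eqref{eq:f}, its maximum then equals $\pinfo(\cW_2^{\otimes n})$. It is also invariant under sign flips of the input coordinates, so the maximum is attained at the uniform distribution. Writing $\chi=I(X:Q_2)$ for uniform $X$, we obtain
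\begin{align}\label{eq:P2}
\p(\cW_2)=\mu d-\chi\,.
\end{align}

Finally, let Alice send the same uniform $X$ through both channels, and take $V=X$. The outputs are independent given $X$. Moreover, $I(X:Y_1)=\ell$, $I(X:Y_2)=\mu d$ and $I(X:Q_1)=dc$. Therefore
\begin{align}
\p(\cW_1\otimes\cW_2)\geq I(X:Y_1Y_2)-I(X:Q_1Q_2)=(\ell+\mu d-I_Y)-(dc+\chi-I_Q)\,.
\end{align}
By \eqref{eq:P1} and \eqref{eq:P2}, this exceeds $\p(\cW_1)+\p(\cW_2)$ by at least $I_Q-I_Y-3cL$. The claim follows from Lemma~\ref{lem:shared} and $cL=o(1)$.
\end{proof}

\section{Discussion}

A single quantum receiver suffices to make the private capacity non-additive, while a quantum sender does not. In particular, no formula that is additive under tensor products can give the capacity of all cqc channels, or of all ccq channels. The gap between $\p$ and $\pinfo$ found in \cite{tbr} therefore cannot be removed by passing to a different additive quantity.

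The examples also bear on the question of less noisy channels raised in \cite{tbr}. The channel $\cW_2$ of Theorem~\ref{thm:charlie} is less noisy at every block length and has a single-letter capacity, yet it violates additivity with another channel. Theorem~\ref{thm:super} shows that being less noisy at every block length is not preserved by tensor products, even when the better receiver is classical.

Several questions remain. The main one is whether two ccq channels can be superactivated: in Theorem~\ref{thm:charlie} the individual capacities are positive, and much larger than the violation. We also do not know whether the factor $\frac12$ in Theorems~\ref{thm:bob} and~\ref{thm:charlie} is optimal, or whether a violation of that size is possible between cqc channels whose capacities both vanish exactly.

\appendix

\section{Lifts for the qutrit channel}\label{app:qutrit}

Here we prove Lemma~\ref{lem:qutrit}. Fix $t\in T$. For a matrix $F$ with entries indexed by $\{0,1,e\}$, define $G=J(F)$ by
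\begin{align}
G(\bot)=F_{ee}\,,\qquad G(j)=\frac{F_{ee}+F_{jj}}2\,,\qquad G(u,\sigma)=F_{ee}+\sigma\,\frac{\kappa m}4\big(\delta_{u,t}F_{01}+\delta_{u,1-t}F_{10}\big)\,,
\end{align}
where $j\in\{0,1\}$ and $u\in T$. Clearly $J(\id)=1$. Since $a_x^ub_x^{1-u}=\frac12$ whenever $s_x\neq0$, the mean of $G$ on input $x$ is
\begin{align}
\tfrac34F_{ee}+\tfrac14(a_xF_{00}+b_xF_{11})+\tfrac18\kappa s_x(F_{01}+F_{10})=\tr[\rho_xF]\,.
\end{align}

To check \eqref{eq:variance}, put
\begin{align}
A=a_x|F_{00}|^2+b_x|F_{11}|^2\qquad\text{and}\qquad A'=a_x^tb_x^{1-t}|F_{01}|^2+a_x^{1-t}b_x^t|F_{10}|^2\,.
\end{align}
The variance of $G$ is at most the mean of $|G-F_{ee}|^2$. Hence
\begin{align}
\Var_x\,G\leq\frac{a_x|F_{00}-F_{ee}|^2+b_x|F_{11}-F_{ee}|^2}8+2\cdot\frac{\kappa^2m}{16}\,A'\leq\frac3{20}A+\frac34|F_{ee}|^2+\frac1{32}A'\,.
\end{align}
The factor $2$ covers the case $t=\frac12$, where both off-diagonal entries use the same detector. The second step uses $|y-z|^2\leq\frac65|y|^2+6|z|^2$ and $\kappa^2m=\frac14$.

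On the other hand, $\kappa\leq\frac25$ implies $\rho_x\geq\mathrm{diag}(\frac3{20}a_x,\frac3{20}b_x,\frac34)$. By monotonicity,
\begin{align}
K^t_{\rho_x}(F)\geq\frac3{20}(A+A')+\frac34|F_{ee}|^2\geq\Var_x\,G\,,
\end{align}
which is \eqref{eq:variance}.\qed

\section{A lift for noisy fingerprints}\label{app:sampling}

Here we prove Lemma~\ref{lem:sampling}. The lift is the standard sampling estimator of a quadratic form. That about $\sqrt d$ classical bits can stand in for a $d$-dimensional state when estimating a bounded observable is familiar from communication and query complexity \cite{raz,aa}. What we need is a variance bound by $K^{1/2}_\rho$ with constant one, since this is what survives tensor powers.

Put $z_u=x_u/\mu$ if coordinate $u$ is revealed, and $z_u=0$ otherwise. Then $z=x+\xi$, where the $\xi_u$ are independent, with mean zero and variance
\begin{align}
\nu=1/\mu-1\leq\sqrt{\eta d}/8\,.
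\end{align}
Given $F$, let $S$ be the matrix $(F+F^T)/2$ with its diagonal set to zero, and define
\begin{align}
J(F)=\frac1d\Big(\tr F+(1-\eta)\,z^TSz\Big)\,.
\end{align}
We have $J(\id)=1$. Also $\E[z^TSz]=x^TSx=x^TFx-\tr F$, so the mean of $J(F)$ is $\tr[\rho_xF]$, where $\rho_x$ is the output of $\cN_2$.

In the decomposition $z^TSz-x^TSx=2\xi^TSx+\xi^TS\xi$, the two terms are uncorrelated because $S$ has zero diagonal. Hence
\begin{align}
\Var_x(z^TSz)=4\nu\|Sx\|^2+2\nu^2\|S\|_2^2\,.
\end{align}
Put $A=\|F\psi_x\|^2+\|F^\dagger\psi_x\|^2$. We have $\|S\|_2\leq\|F\|_2$. Since $x$ is real with entries $\pm1$, we also have
\begin{align}
\|Sx\|^2\leq\|Fx\|^2+\|F^Tx\|^2+2\sum_u|F_{uu}|^2\leq dA+2\|F\|_2^2\,.
\end{align}
It follows that
\begin{align}\label{eq:samplevar}
\Var_x\,J(F)\leq\frac{4\nu}d\,A+\frac{8\nu+2\nu^2}{d^2}\,\|F\|_2^2\,.
\end{align}

For the other side, write $\rho_x^{1/2}=\alpha\id+\beta\proj{\psi_x}$, with $\alpha=\sqrt{\eta/d}$ and $\beta=\sqrt{1-\eta+\eta/d}-\alpha$. Expanding and dropping the non-negative $\beta^2$ term gives
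\begin{align}\label{eq:sampleK}
K^{1/2}_{\rho_x}(F)\geq\alpha\beta\,A+\alpha^2\|F\|_2^2\,.
\end{align}
The assumptions $\mu\leq1$ and $\eta\leq\frac14$ give $\eta d\geq64$ and $\beta\geq\frac12$. Therefore
\begin{align}
\frac{4\nu}d\leq\frac\alpha2\leq\alpha\beta\qquad\text{and}\qquad8\nu+2\nu^2\leq\sqrt{\eta d}+\frac{\eta d}{32}\leq\eta d=\alpha^2d^2\,.
\end{align}
Comparing \eqref{eq:samplevar} with \eqref{eq:sampleK} proves \eqref{eq:variance}.\qed

\section{Entropy bounds for pure states and hashing}\label{app:hash}

Here we prove Lemma~\ref{lem:hash}.

\subsection*{Part (a)}

First let $k=1$ and $\theta=\E X$. The output has a Bloch vector of length $r$, where $r^2=f^2+(1-f^2)\theta^2$ and $f=1-2\gamma$. Its entropy $1-g(r)$ is thus a decreasing concave function of $\theta^2$. It equals $c$ at $\theta^2=0$ and $0$ at $\theta^2=1$. By \eqref{eq:g},
\begin{align}\label{eq:onebit}
c\geq H(Q)\geq c\,(1-\theta^2)\geq c-2c\,g(\theta)=c-2c\,\big(1-H(X)\big)\,.
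\end{align}

For general $k$ we argue as in the proof of Mrs.\ Gerber's lemma \cite{wz}. Write $X^{(j)}$ and $Q^{(j)}$ for the $j$-th input bit and output qubit. The earlier outputs can be prepared from the earlier inputs, so data processing gives
\begin{align}
H(Q)=\sum_jH\big(Q^{(j)}\big|Q^{(<j)}\big)\geq\sum_jH\big(Q^{(j)}\big|X^{(<j)}\big)\,.
\end{align}
Applying \eqref{eq:onebit} for each value of $X^{(<j)}$ and summing gives the lower bound. The bound $H(Q)\leq kc$ follows from \eqref{eq:onebit} by subadditivity. The bound $H(Q)\leq H(X)$ holds because the outputs are pure.

\subsection*{Part (b)}

Write $R_i$ for the matrix of the $i$-th use. The matrices are independent of $X^n$, so
\begin{align}\label{eq:hashinfo}
I(X^n:Y_1^n)=H(R_1X_1,\dots,R_nX_n\,|\,R_1,\dots,R_n)\,.
\end{align}
This gives the upper bound.

For the lower bound, realize $R_i$ as the first $\ell$ rows of a uniformly random invertible $d\times d$ matrix $\tilde R_i$. For $j\in[d]$, let $\Xi_j$ consist of the $j$-th bits of $\tilde R_1X_1,\dots,\tilde R_nX_n$. Conditional on the matrices $\tilde R_i$, the joint entropy of $\Xi_1,\dots,\Xi_d$ is $H(X^n)$. The rows are exchangeable, so the conditional entropy of any $\ell$ of the $\Xi_j$ equals \eqref{eq:hashinfo}. Han's inequality \cite{han} states that the average entropy of the $\ell$-element subsets of $d$ random variables is at least $\ell/d$ times their joint entropy. This proves the claim.

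\subsection*{Part (c)}

Let $p$ be the distribution of $X^n$, and let $p_S$ be that of $X_S$. A fixed non-zero vector lies in the kernel of $R_i$ with probability $(2^L-1)/(2^d-1)\leq2^{-\ell}$. In \eqref{eq:hashinfo}, apply Jensen's inequality to the average over the matrices. Then group the strings $x'$ according to the set $S$ of positions where they agree with $X^n$. This gives
\begin{align}
I(X^n:Y_1^n)&\geq-\E\log\sum_{x'}p(x')\prod_{i=1}^n\Pr_{R_i}\big(R_ix_i'=R_iX_i\big)\\
&\geq-\E\log\sum_{S\subseteq[n]}p_S(X_S)\,2^{-\ell(n-|S|)}\,.
\end{align}
Now let $S=S(X^n)$ index a largest of the $2^n$ terms in the last sum. Then
\begin{align}
I(X^n:Y_1^n)\geq-\E\log p_S(X_S)+\bar n\ell-n\,.
\end{align}
The function $(S,x_S)\mapsto2^{-n}p_S(x_S)$ is a probability distribution. By non-negativity of the relative entropy, $H(U)\leq n-\E\log p_S(X_S)$. Combining the last two inequalities proves the claim.\qed

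\section{Correlations for a shared input}\label{app:shared}

Here we prove Lemma~\ref{lem:shared}.

\subsection*{Classical outputs}

Let $E\subseteq[d]$ be the set of coordinates revealed by $\cM_2$. The matrix $R$, the set $E$ and the input $x$ are independent. Given $R$ and $E$, both outputs are linear functions of a uniform vector in $\mathbb F_2^d$. Hence $I_Y$ is the expected dimension of the intersection of the row space of $R$ with the coordinate subspace $\mathbb F_2^E$.

This dimension is at most the number of non-zero vectors in the intersection. A fixed non-zero vector lies in the row space with probability $(2^\ell-1)/(2^d-1)\leq2^{-L}$. Therefore
\begin{align}
I_Y\leq2^{-L}\,\E\,2^{|E|}=2^{-L}(1+\mu)^d\leq(e/4)^{\mu d}=o(1)\,.
\end{align}

\subsection*{Quantum outputs}

First omit the noise in $\cN_2$. Let $A\subseteq[d]$ contain each element independently with probability $\gamma$, and let $u\in[d]$ be uniform and independent of $A$. Write $D=A\,\triangle\,\{u\}$ for the symmetric difference. Labelling the basis of $Q_1$ by subsets of $[d]$, we have
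\begin{align}
\ket{\varphi_x}\otimes\ket{\psi_x}=\sum_{A,u}\sqrt{\Pr(A,u)}\;\Big(\prod_{v\in A\triangle\{u\}}x_v\Big)\,\ket A\otimes\ket u\,.
\end{align}
Averaging the corresponding projector over $x$ removes exactly the coherences between different values of $D$. The result is a mixture of orthogonal pure states, one for each value of $D$, and its entropy is $H(D)$. The two marginal entropies are $H(A)=dc$ and $H(u)=\log d$. The mutual information without noise is therefore
\begin{align}
I_0=H(A,u)-H(D)=H(u|D)\,.
\end{align}

The event $u\notin A$ has probability $1-\gamma$. Conditional on this event and on $D$, the index $u$ is uniform on $D$ by symmetry. Conditional on the event alone, $|D|=1+N$, where $N$ is binomial with parameters $d-1$ and $\gamma$. Now $\E\frac1{1+N}=\frac{1-(1-\gamma)^d}{\gamma d}\leq\frac1{\gamma d}$, so Jensen's inequality gives
\begin{align}
I_0\geq(1-\gamma)\,\E\log(1+N)\geq(1-\gamma)\log(\gamma d)\,.
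\end{align}

The noise replaces the joint state, with probability $\eta$, by the product of its marginals. The entropy of this mixture exceeds the average entropy of its two components by at most $h(\eta)$. Thus
\begin{align}
I_Q\geq(1-\eta)I_0-h(\eta)\geq\log(\gamma d)-(\eta+\gamma)\cdot\tfrac12\log d-h(\eta)\,,
\end{align}
where we used $0\leq\log(\gamma d)\leq\frac12\log d$ for large $d$. Since $\log(\gamma d)=\Gamma_d+1$ and $\eta\log d=1$, the right-hand side equals $\Gamma_d+\frac12-o(1)$.\qed

\end{document}
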